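# How Many States Does a Landmark Need? Minimal-Order Lipschitz Observers for Visual Inertial SLAM under Interval Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a monocular SLAM observer needs if it must converge whenever every landmark is interval exciting. The velocities and the initial pose are known exactly, and landmarks may leave and re-enter the view. Consider observers with locally Lipschitz dynamics, whose jumps may be triggered by time or visibility but not by measured values. Their minimal order for $n$ landmarks is exactly $6n+6$, not counting one flag per landmark. Without jumps or flags, $7n+6$ states are necessary. They suffice if no landmark is seen along the exact reverse of its first bearing. The lower bounds allow arbitrary coupling between landmarks. Minimal memory costs little accuracy: a recursion with six real numbers and a frame counter per landmark comes within a factor two of the optimal linear least squares cost, on arbitrary data containing two non-parallel bearings.

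## I. Introduction

### A. Literature review

A SLAM filter stores a fixed number of variables for each landmark, and this number depends on the excitation it assumes. Under persistency of excitation, a gradient observer recovers a point from its bearings with three states [4]. Riccati and equivariant observers use more states under similar conditions [5]–[7]. If only odometry is wanted, the landmark states can be eliminated [10].

Persistency fails when a landmark is seen only briefly. Yi et al. [1] replaced it by interval excitation (IE), combining parameter estimation-based observers (PEBO) [2] with regressor extension and mixing [3]. Their mapping observer has sixteen states per landmark, counting a symmetric matrix as six. Recursive least squares on the same regression has nine, or eight and a frame counter. A related design for a continuously tracked feature is given in [8]. The inverse depth parameterization [9] describes a landmark by six numbers, but its filter also stores a covariance.

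This suggests a question: *how many states does it take to pass from persistent to interval excitation?* We know of no earlier lower bound beyond the three unknown coordinates.

The closest lower bound is that of Jenkinson Alvarez [11]. It uses invariance of domain to show that a continuous summary reproducing ridge regression exactly needs as many coordinates as the usual sufficient statistics. An observer only has to converge on consistent data, so it may merge histories with different Gramians, and that argument does not apply. Indeed, the answer below is smaller than the least squares count.

### B. Overview and Paper Organization

One view of a landmark leaves a ray, which takes four numbers. A second view with small parallax reveals the depth. As the parallax vanishes, the states belonging to all depths must approach the same ray state. They therefore form a cone over an interval, which costs two more dimensions. If the observer cannot jump, the ray states form a further cone, whose apex is the state of an unseen landmark. This costs a seventh dimension.

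Sections II and III give the tools and the problem. Section IV proves the lower bounds, and Section V gives the matching designs. Section VI concludes.

### C. Contributions

The results concern exact velocities, a known anchor and the Lipschitz observers of Section III.

- **C1** Convergence under IE requires order $6n+6$, and order $7n+6$ for an ordinary differential equation (Theorem 1).
- **C2** One polynomial vector field attains both bounds, with element-wise monotone errors and finite-time convergence. The six-state version uses one reset and one flag per landmark. The seven-state version needs the absence of exact reversals (Theorem 2).
- **C3** A sampled estimator of minimal order, with a frame counter, is within a factor two of linear least squares. The factor is $1+O(\theta^2)$ when the bearings span a small angle $\theta$ (Theorem 3).

### D. Notations

We write $w_\times$ for the matrix of $x\mapsto w\times x$, and $\Pi_g=I-gg^\top$ for a unit vector $g$. A pose is $\mathcal T(R,x)\in SE(3)$, and $u^\wedge\in\mathfrak{se}(3)$ is the twist of $u=\mathrm{col}(\Omega,v)$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. For $S\succeq0$ we put $|x|_S^2=x^\top Sx$.

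## II. Preliminaries

Let $U\subset\mathbb R^d$ be open and $f:U\to\mathbb R^M$ be locally Lipschitz. Call $f$ *regular* if it is differentiable, with injective derivative, at some point. We use two standard facts.

- **P1** If $h:\mathbb R^M\to\mathbb R^d$ is smooth and $h(f(U))$ has an interior point, then $f$ is regular. This follows from Rademacher's theorem and the area formula [13].
- **P2** The Brouwer degree at a value is unchanged by homotopies that avoid this value on the boundary. If it is nonzero, the image of the interior contains a neighbourhood of the value [14]. In particular, a continuous map that moves each point of a closed ball by at most half its radius covers a neighbourhood of the centre.

**Lemma 1.** If $f$ is injective, it is regular. If $f$ is regular, $f(U)$ has Hausdorff dimension at least $d$.

*Proof.* If $f$ is injective, its inverse is continuous on the image of a closed ball. Approximate this inverse uniformly by a polynomial map $h$, and apply P2 and P1.

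If $f$ is regular, let $P$ be a left inverse of its derivative at a regular point. Up to a translation, P2 applies to $Pf$ on a small ball. Hence a linear image of $f(U)$ contains an open subset of $\mathbb R^d$. ∎

## III. Problem Statement

### A. Kinematic Model

The pose $X=\mathcal T(R,x)$, the constant landmarks $L=(\ell_1,\dots,\ell_n)$ and the measurements $Y=(y_1,\dots,y_n)$ satisfy

$$
\dot X=Xu^\wedge,\qquad X(0)=I_4,\qquad y_i=\sigma_iR^\top\frac{\ell_i-x}{|\ell_i-x|}.
$$

The input is bounded and piecewise continuous. The visibility signals $\sigma_i(t)\in\{0,1\}$ are right-continuous, with finitely many switches on bounded intervals. A *run* is a choice of $(u,\sigma,L)$ for which the robot never meets a landmark.

The dynamic extension of [1] is a copy ${}^vX=\mathcal T(Q,\xi)$ of the pose equation. We start it at the anchor, so that ${}^vX=X$. Put $g_i=Qy_i$. This vector is zero when landmark $i$ is invisible. Otherwise it is the unit vector along $\ell_i-\xi$, and we call it a *bearing*.

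**Assumption 1 (IE).** For each $i$ there are $t_c,\delta>0$, unknown to the observer, such that $\int_0^{t_c}\sigma_i\Pi_{g_i}\,dt\succeq\delta I$. Equivalently, each landmark has two non-parallel bearings.

**Assumption 2.** No bearing of a landmark is the negative of its first bearing.

Assumption 2 holds, for example, for features that are visible only from an open half-space bounded by the surface carrying them. Only the seven-state design needs it.

### B. Problem Statement

A *flow observer* is a system

$$
\dot\eta=F(t,\eta,u,\sigma,Y),\qquad(\hat X,\hat L)=N(t,\eta,u,\sigma,Y),
$$

with a fixed initial state in some $\mathbb R^M$. The map $F$ is locally bounded and piecewise continuous in $t$. It is locally Lipschitz in $(\eta,u,Y)$, uniformly on bounded time intervals. The map $N$ is arbitrary.

A *hybrid observer* may also jump through locally Lipschitz maps of $(\eta,u,Y)$, finitely often on bounded intervals. Its jump times and its choice of maps may depend causally on the whole signal $\sigma$, but not on $u$ or on the measured directions.

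A *sampled observer* is a hybrid observer that receives bearings only at periodic frames. For it, Assumption 1 refers to the bearings received.

The *order* of a flow observer is the Hausdorff dimension of the set of states reachable at time $t$, maximized over $t$. For hybrid and sampled observers we fix $\sigma$ as well, and maximize over both. Thus they may log the visibility history free of charge, although our designs use only a flag or a counter per landmark. An observer whose state lies on a $d$-dimensional manifold has order at most $d$.

**Problem 1.** Find the least order of an observer whose solution exists for all time and satisfies

$$
\lim_{t\to\infty}\big(\|\hat X-X\|+|\hat L-L|\big)=0 \tag{1}
$$

on every run obeying Assumption 1.

## IV. Lower Bounds on the Order

In this section, fix an observer that achieves (1) on all runs obeying both assumptions. The bounds then apply to Problem 1 as well.

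### A. A Family of Experiments

For each landmark choose

$$
p_i\in(0,1)^2\times\{0\},\quad \nu_i\in(0,1)^2\times\{1\},\quad r_i\in(2,3),\quad s_i\in[0,1],\quad\epsilon_i\in[0,1),
$$

and put $\ell_i=p_i+r_i\nu_i$. For $i=1,\dots,n$ in turn, the robot performs five steps. Each takes unit time, at constant velocity and without rotation:

1. Move from the origin to $p_i$.
2. Wait.
3. Move to $p_i+\epsilon_ie_1$.
4. Wait.
5. Return to the origin.

Landmark $i$ is visible during the first $s_i$ time units of each of its two waits, and at no other time. Finally, a constant input $\zeta\in\mathbb R^6$ with $|\zeta|<1/2$ is applied for unit time. The experiment ends at $t_f=5n+1$, in the pose $\exp(\zeta^\wedge)$, which determines $\zeta$.

For hybrid and sampled observers we always take $s_i=1$, so that $\sigma$ is fixed. For sampled observers the time unit is one frame period.

Let $f$ send the parameters of an experiment to $\eta(t_f^-)$. It is well defined, because every experiment extends to a run obeying both assumptions. It is also locally Lipschitz, by Gronwall's inequality. Indeed, inputs and bearings depend smoothly on the parameters, and changing $s_i$ by $h$ changes the visibility on a set of times of length $2|h|$.

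Call landmark $i$ *unseen* if $s_i=0$, a *ray* if $s_i>0=\epsilon_i$, and a *point* if $s_i,\epsilon_i>0$.

**Lemma 2.** Suppose two experiments have the same value of $f$, and each landmark has the same type in both. Then $\zeta=\zeta'$. Moreover, $(p_i,\nu_i)=(p_i',\nu_i')$ for every ray, and $r_i=r_i'$ for every point.

*Proof.* Put $D=\exp(\zeta^\wedge)\exp(\zeta'^\wedge)^{-1}$. If both runs receive the same input after $t_f$, then $X=DX'$. Hence $\ell_i'$ produces in the second run the measurement that $D\ell_i'$ would produce in the first.

The data before $t_f$ do not change if an unseen landmark is moved anywhere off the path. Nor do they change if a ray landmark slides along $\mathcal R_i=\{p_i+r\nu_i:r>2\}$. Using this freedom, we place the landmarks and schedule further sightings, each of unit duration. Viewpoints refer to the first run.

- For a point, schedule nothing.
- For an unseen landmark, choose $\ell_i=D\ell_i'$. View it from two generic positions.
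- Suppose $\mathcal R_i$ and $D\mathcal R_i'$ lie on one line. They cannot have opposite directions, since $\nu_i^\top\nu_i'>0$ and $D$ rotates by less than one radian. So they overlap. Choose $\ell_i=D\ell_i'$ and view it from two generic positions.
- Suppose they lie on different lines. Choose $\ell_i\in\mathcal R_i$ and $D\ell_i'\in D\mathcal R_i'$, each off the other's line. View them from a position collinear with both and outside the segment joining them.

The robot visits these positions, avoiding the finitely many points $\ell_i$ and $D\ell_i'$, and then stops. Both runs obey Assumptions 1 and 2. They have the same data after $t_f$, and hence the same estimates.

By (1), $D=I_4$ and $\ell_i=\ell_i'$ for all $i$. This excludes the last case. The claims follow, because a line determines $(p_i,\nu_i)$ and $r_i$ is the height of $\ell_i$. ∎

### B. Counting Dimensions

Lemma 2 does not make $f$ injective. The observer need not remember $s_i$ or $\epsilon_i$, and it may give a ray and a point the same state. The next lemma shows that these parameters still cost one dimension each.

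**Lemma 3.** Let $U\subset\mathbb R^d$ and $V\subset\mathbb R^k$ be open, with $d,k\ge1$. Let $f:U\times V\times[0,1)\to\mathbb R^M$ be locally Lipschitz, and suppose that

- (a) $f(\cdot,\beta_0,0)$ is regular for some $\beta_0\in V$;
- (b) $f(\alpha,\beta,0)$ does not depend on the last coordinate of $\beta$;
- (c) $f(\alpha,\beta,\tau)=f(\alpha',\beta',\tau')$ with $\tau,\tau'>0$ implies $\beta=\beta'$.

Then $f$ is regular on $U\times V\times(0,1)$, as a function of all $d+k+1$ variables.

*Proof.* See the Appendix. ∎

**Theorem 1 (Necessary order).** Consider an observer that achieves (1) on every run obeying Assumptions 1 and 2.

1. If it is hybrid or sampled, its order is at least $6n+6$.
2. If it is a flow observer, its order is at least $7n+6$.

*Proof.* We release the parameters in stages, keeping $f$ regular in those released. Released parameters range over the interiors of their domains. The others are frozen, and initially all $\epsilon_i=0$.

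*Rays, hybrid or sampled case.* Release $\zeta$ and all $(p_i,\nu_i)$. By Lemma 2, $f$ is injective in these $4n+6$ variables. By Lemma 1 it is regular.

*Rays, flow case.* Start with all $s_i=0$ and release $\zeta$. Again $f$ is injective, hence regular. For $i=1,\dots,n$, apply Lemma 3 with $\alpha$ the variables already released, $\beta$ the four free coordinates of $(p_i,\nu_i)$, and $\tau=s_i$. Condition (a) is the preceding stage. Condition (b) holds because $\nu_i$ has no effect when $s_i=0$. Lemma 2 gives (c). Thus $f$ is regular in $5n+6$ variables.

*Depths, all cases.* For $i=1,\dots,n$, apply Lemma 3 with $\beta=r_i$ and $\tau=\epsilon_i$. At $\epsilon_i=0$ the data do not depend on $r_i$, which gives (b). Lemma 2 again gives (c). This adds $2n$ variables.

The second part of Lemma 1 completes the proof. ∎

## V. Observer Designs of Minimal Order

We take $\hat X={}^vX$, which accounts for six dimensions. The landmarks are treated separately, so we drop the index $i$.

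### A. Mapping Observer in Continuous Time

We store the linear constraint

$$
q=A\ell,\qquad A=aI+w_\times,\qquad\det A=a(a^2+|w|^2). \tag{2}
$$

For $a=0$ and $w\ne0$, this is a line in Plücker coordinates. For $a>0$ it is a point. Fix a gain $\gamma>0$ and define

$$
\begin{aligned}
\psi&=w\times g,\qquad \rho=1-a-|w|^2,\qquad \kappa=|\psi|^2+\gamma\det A,\\
z&=|\psi|^2\xi+g\,\psi^\top(q-A\xi)+\gamma\,\mathrm{adj}(A)\,q .
\end{aligned}
$$

The use of the adjugate is taken from [3]. The observer is the polynomial system

$$
\begin{aligned}
\dot a&=2\kappa(1-a),\\
\dot w&=\rho g-\kappa w,\\
\dot q&=\rho\,g\times\xi+(2-a)z-\kappa q ,
\end{aligned} \tag{3}
$$

started at zero. Let $\ell^0$ be any initial guess. Let $\chi$ be smooth and nondecreasing, equal to $0$ for $a\le1/4$ and to $1$ for $a\ge1/2$. The output is the smooth function

$$
\hat\ell=\ell^0+\chi(a)\,(A^{-1}q-\ell^0),
$$

understood as $\ell^0$ for $a\le1/4$.

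In the *flow version*, (3) runs without jumps. In the *reset version*, the state is set to $(a,w,q)=(0,g,g\times\xi)$ at the first sighting. The latter is a form of the familiar practice of anchoring a landmark on its first ray [9].

**Theorem 2 (Sufficient order).** Both versions have the following properties.

1. (*Boundedness*) On every run, $(a,w,q)$ is bounded and (2) holds.
2. (*Monotonicity*) The absolute value of each component of $\hat\ell-\ell$ is nonincreasing.

In addition:

3. (*Six states*) In the reset version, $a=1-|w|^2$ after the reset, so only $(w,q)$ need be stored. Under Assumption 1, $\hat\ell(t)=\ell$ for
$$
t\ge t_c+\frac{2}{3\gamma}\max\Big\{0,\log\frac1{2\delta}\Big\}.
$$
4. (*Seven states*) In the flow version, under Assumptions 1 and 2, $\hat\ell(t)=\ell$ after a finite time.

*Proof.* The equations for $(a,w)$ do not involve $q$. They give

$$
\tfrac{d}{dt}(1-a)=-2\kappa(1-a),\qquad\dot\rho=-2(\kappa+g^\top w)\rho .
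$$

Hence $a<1$. Also $\rho>0$ in the flow version, while $\rho=0$ after a reset. The first equation of (3) has the form $\dot a=2(1-a)|\psi|^2+c(t)a$, so $a\ge0$. Thus $\kappa\ge0$, $a$ is nondecreasing, and $|w|\le1$.

We next check that $q=A\ell$ solves the last equation of (3). If the landmark is visible, write $\ell=\xi+rg$. Then

$$
q-A\xi=r(ag+\psi),\qquad \psi^\top(q-A\xi)=r|\psi|^2,
$$

and so $z=\kappa\ell$. This identity also holds when $g=0$. Since $g\times\ell=g\times\xi$,

$$
\tfrac{d}{dt}(A\ell)=2\kappa(1-a)\ell+\rho\,g\times\xi-\kappa(q-a\ell)
=\rho\,g\times\xi+(2-a)z-\kappa q .
$$

The equation is affine in $q$, and (2) holds initially and at the reset. Uniqueness proves claim 1. Consequently $\hat\ell-\ell=(1-\chi(a))(\ell^0-\ell)$, which proves claim 2.

Let $t_1$ be the first sighting time and $g_0=g(t_1)$. After a reset, $\dot w=-\kappa w$, so $w=\sqrt{1-a}\,g_0$. The ratio $\omega=a/(1-a)$ then satisfies

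$$
\dot\omega=2|g_0\times g|^2+2\gamma(a^2-a+1)\,\omega\ \ge\ 2|g_0\times g|^2+\tfrac32\gamma\,\omega .
$$

Assumption 1 gives $\int_0^{t_c}|g_0\times g|^2dt\ge\delta$. Hence $\omega(t)\ge2\delta e^{3\gamma(t-t_c)/2}$ for $t\ge t_c$. The estimate is exact once $\omega\ge1$, which proves claim 3.

For claim 4, suppose that $a\equiv0$. Then $w\times g\equiv0$ and $\dot w=\rho g$, with $\rho>0$. Since $w(t)=(t-t_1)g_0+o(t-t_1)$, there is a maximal interval $(t_1,t_2)$ on which $w\ne0$. On this interval $\dot w$ is parallel to $w$, so $w/|w|=g_0$ and $g\in\{0,g_0,-g_0\}$.

Assumption 2 excludes $-g_0$. Therefore $|w|$ is nondecreasing and $t_2=\infty$. All bearings then equal $g_0$, contrary to Assumption 1. So $a$ becomes positive, and $\dot a\ge2\gamma a^3(1-a)$ brings it to $1/2$ in finite time. ∎

**Corollary 1.** Under Assumption 1, the minimal order of a hybrid observer is $6n+6$. Under Assumptions 1 and 2, the minimal order of a flow observer is $7n+6$.

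### B. A Least Squares Design with Six Numbers

The reset version never revises its first ray, which is undesirable with noisy data. We now show that averaging over all frames needs no more real states.

Let $(\xi_j,g_j)$, $j=1,\dots,m$, be arbitrary positions and unit vectors. The corresponding lines need not meet. The linear least squares cost of [1] and its Gramian are

$$
J(\ell)=\sum_j|\Pi_{g_j}(\xi_j-\ell)|^2,\qquad G=\sum_j\Pi_{g_j}.
$$

We lower the weight of one component of each residual, by exactly the amount that keeps the weighted Gramian axially symmetric.

**Algorithm 1.** Start with $w=q=0$ and $m=0$. For each new pair $(\xi,g)$:

1. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $ww^\top+gg^\top$. Let $e$ be a unit eigenvector for $\lambda_1$.
2. Put $\psi=w\times g$ and $K=\Pi_g-\psi\psi^\top/\lambda_1$.
3. Update $q\leftarrow q+K\xi$, $\ w\leftarrow\sqrt{\lambda_1-\lambda_2}\,e$ and $m\leftarrow m+1$.
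4. Form $\Phi=\frac12(m+|w|^2)I-ww^\top$. Output $\hat\ell=\Phi^{-1}q$ if $\Phi$ is invertible, and $\ell^0$ otherwise.

The recursion for $w$ is the two-row Frequent Directions sketch [12], and our accounting of its losses follows that work. What we add is that, for bearings, it yields a weighted least squares problem whose Gramian is accurate to a constant factor in every direction.

**Theorem 3 (Accuracy at minimal order).** Algorithm 1 satisfies the following with $c=2$.

1. (*Information*) $\Phi\preceq G\preceq c\,\Phi$.
2. (*Arbitrary data*) If $G\succ0$, then
$$
J(\hat\ell)\le c\min J,\qquad |\hat\ell-\ell|_G^2\le c\,J(\ell)\quad\text{for all }\ell\in\mathbb R^3 .
$$
3. (*Position noise*) Suppose $G\succ0$, the bearings are exact, and the positions have uncorrelated zero-mean errors of covariance $\varsigma^2I$. Then $\hat\ell$ is unbiased. Its covariance is at most $c$ times the least squares covariance $\varsigma^2G^{-1}$.

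If $G\succ0$ and any two bearings make an angle of at most $\theta<\pi/2$, these claims also hold with $c=1+\sin^2\theta+\tan^2\theta$.

With the dynamic extension, the algorithm is a sampled observer that achieves (1) under Assumption 1 and has the minimal order $6n+6$.

*Proof.* We have $\lambda_1+\lambda_2=|w|^2+1$, $\lambda_1\lambda_2=|\psi|^2$ and $\lambda_1\ge\max\{1,|w|^2\}$. Hence $0\le\lambda_2\le1$. Since $\psi\perp g$, it follows that $0\preceq K\preceq\Pi_g$. In an eigenbasis of $ww^\top+gg^\top$ one checks that

$$
w^+w^{+\top}=ww^\top+gg^\top-\lambda_2I+\psi\psi^\top/\lambda_1. \tag{4}
$$

The eigenvalues of $\Phi$ are $a=\frac12(m-|w|^2)$, once, and $b=\frac12(m+|w|^2)$, twice. They obey $a^+=a+\lambda_2$ and $b^+=b+1-\lambda_2$. Together with (4), this gives $\Phi^+=\Phi+K$. Therefore

$$
\Phi=\sum_jK_j,\qquad G-\Phi=\sum_j\frac{\psi_j\psi_j^\top}{\lambda_{1,j}}\succeq0,\qquad\operatorname{tr}(G-\Phi)=\sum_j\lambda_{2,j}=a. \tag{5}
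$$

So $G-\Phi\preceq aI\preceq\Phi$, which proves claim 1.

We derive claims 2 and 3 from claim 1 for any $c>1$. The estimate minimizes $J_K(\ell)=\sum_j|\xi_j-\ell|^2_{K_j}$, and $0\le J_K\le J$. Hence

$$
|\hat\ell-\ell|_G^2\le c\,|\hat\ell-\ell|_\Phi^2=c\big(J_K(\ell)-J_K(\hat\ell)\big)\le c\,J(\ell).
$$

Let $\ell^*$ minimize $J$, so that $J(\ell)=J(\ell^*)+|\ell-\ell^*|_G^2$. Substituting $\ell=\ell^*-(\hat\ell-\ell^*)/(c-1)$ above gives $|\hat\ell-\ell^*|_G^2\le(c-1)J(\ell^*)$. This proves claim 2.

With position errors $d_j$, the identity $K_jg_j=0$ gives $\hat\ell-\ell=\Phi^{-1}\sum_jK_jd_j$. The weights depend only on the bearings, so the mean is zero. Since $K_j^2\preceq K_j$, the covariance is at most $\varsigma^2\Phi^{-1}\preceq c\,\varsigma^2G^{-1}$. This proves claim 3.

Now assume the angle condition. We claim that, up to sign, $w$ is a nonzero nonnegative combination of the bearings. This holds after the first frame. If it holds before an update, then $w^\top g>0$, so the Gram matrix of $(w,g)$ has positive entries. Its top eigenvalue is simple and has a positive eigenvector, which proves the claim after the update.

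Thus the final $w$ is within the angle $\theta$ of every $g_j$. Since $\psi_j\perp g_j$,

$$
\psi_j^\top\Phi^{-1}\psi_j\le|\psi_j|^2\Big(\frac{\sin^2\theta}{a}+\frac1b\Big).
$$

By (5), the positive semidefinite matrix $\Phi^{-1/2}(G-\Phi)\Phi^{-1/2}$ has trace at most $\sin^2\theta+a/b$. Evaluating $\Phi\preceq G$ along $w$ gives $a\le m\sin^2\theta$. Since $b=m-a$, we obtain $a/b\le\tan^2\theta$, as required.

Finally, regard $(W,q)$, with $W=ww^\top$, as the state. It lies in a six-dimensional set. The updates are locally Lipschitz, by (4), $\lambda_1\ge1$ and $\psi\psi^\top=g_\times Wg_\times^\top$. On exact data, claim 2 gives $\hat\ell=\ell$ as soon as two non-parallel bearings have arrived. Minimality follows from Theorem 1. ∎

### C. Discussions

*Remark 1.* For $\theta=10^\circ$ the factor in Theorem 3 is below $1.07$. The factor two is attained by $g_1=e_1$, $g_2=e_2$, $\xi_1=-e_1$ and $\xi_2=e_3-e_2$. Here $\Phi=I$, $\hat\ell=0$ and $J(\hat\ell)=1$, whereas $\min J=1/2$.

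*Remark 2.* The lower bounds use arbitrarily small parallax and the possibility of seeing a landmark again. They do not cover observers that switch on measured values. Such an observer could store a ray in four numbers and overwrite it when an exact test detects nonzero parallax. Its state would be discontinuous in the data.

*Remark 3.* For fixed gains, the exponential rate guaranteed in [1, Thm. 1] is of order $\delta^{12}$ as $\delta\to0$. The delay in Theorem 2(3) grows only as $\log(1/\delta)$. This speed comes from amplifying weak parallax, and no noise robustness is claimed for (3). Neither design corrects odometry drift.

## VI. Conclusion

For the Lipschitz observers considered here, interval excitation costs exactly six states per landmark when jumps are allowed, twice the number that suffices under persistent excitation. Without jumps it costs seven, provided exact reversals are excluded. Six numbers and a counter also retain least squares accuracy within a factor two.

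Two questions are left open. Without Assumption 2, we know only that the minimal order of a flow observer lies between $7n+6$ and $9n+6$, the upper bound coming from integrating the normal equations. We also do not know whether another estimator of minimal order improves on the factor two.

## Appendix

### A. Proof of Lemma 3

We construct a smooth function of the state whose composition with $f$ has nonzero degree.

*Part 1: coordinates.* After translations, assume that $\beta_0=0$, the regular point in (a) is $\alpha=0$, and $f(0,0,0)=0$. Let $P$ be a left inverse of the derivative in (a). Choose a closed ball $B_1\subset U$ about zero, of radius $\varrho_1$, on which $|Pf(\alpha,0,0)-\alpha|\le\varrho_1/8$. Then choose a closed ball $B_2\subset V$ about zero, of radius $\varrho_2$, and $\tau_0\in(0,1)$, so that

$$
|Pf(\alpha,\beta,\tau)-\alpha|\le\varrho_1/4\quad\text{on }C=B_1\times B_2\times[0,\tau_0]. \tag{6}
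$$

The boundary of $C$ consists of the top $\tau=\tau_0$, the bottom $\tau=0$, and the side $(\alpha,\beta)\in\partial(B_1\times B_2)$.

Let $T$ be the image of the top. By (c) and compactness, $\beta$ is a well-defined continuous function on $T$. Approximate it by a polynomial map $\Lambda$ such that

$$
|\Lambda(f(\alpha,\beta,\tau_0))-\beta|\le\varrho_2/4 . \tag{7}
$$

Put $H=(P,\Lambda):\mathbb R^M\to\mathbb R^{d+k}$. By (b), the image of the bottom under $H\circ f$ is a Lipschitz image of a set of dimension $d+k-1$. It has measure zero, so we can choose $z=(z_1,z_2)$ outside it, with $|z_j|<\varrho_j/4$.

*Part 2: separation.* Let $S_+=T\cap H^{-1}(z)$. Let $S_-$ be the image under $f$ of the bottom and the side. These compact sets are disjoint, as the following three cases show.

- Images of bottom points have $H\ne z$, by the choice of $z$.
- Images of points with $|\alpha|=\varrho_1$ have $|P|\ge3\varrho_1/4$, by (6).
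- Suppose a point with $|\beta|=\varrho_2$ and $\tau>0$ has its image in $T$. By (c), this is also the image of a top point with the same $\beta$. Then $|\Lambda|\ge3\varrho_2/4$ there, by (7).

Choose a smooth $h:\mathbb R^M\to\mathbb R$ equal to $1$ on $S_+$ and to $-1$ on $S_-$. Define

$$
\Gamma=(H\circ f-z,\ h\circ f):C\to\mathbb R^{d+k+1}.
$$

*Part 3: degree.* We deform $\Gamma$ in three steps, with no zero on $\partial C$ at any stage.

1. In the first component, move the argument $\tau$ linearly to $\tau_0$. On the bottom and the side, the second component is $-1$. On the top nothing changes, and the second component is $1$ wherever the first vanishes.
2. Move the second component linearly to $2\tau/\tau_0-1$. On the side, the first component is now nonzero by (6) and (7). On the bottom, the second component stays $-1$. On the top, it stays $1$ wherever the first vanishes.
3. Move the first component linearly to $(\alpha,\beta)-z$. On the side it stays nonzero by (6) and (7). On the top and the bottom, the second component is $\pm1$.

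The resulting affine map is invertible and has its zero inside $C$. Hence $\Gamma$ has nonzero degree at the origin. By P2, the image of the interior of $C$ contains a neighbourhood of zero. By P1, $f$ is regular on the interior of $C$. ∎
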